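\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\VaR}{\mathrm{VaR}}

\begin{document}
\title{Adaptive Stochastic $k$-Center beyond Trees:\\ A Dichotomy for Exact Value-at-Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the network topologies on which the value-at-risk of the optimal $k$-center radius can be computed exactly, when the vertices to be served appear independently and the risk level is part of the input. Agrawal, Saberi and Ye solved this problem on trees. We solve it on cycles by a determinant formula, and then on cactus graphs with a bounded number of branch vertices on each cycle. On every other family of connected graphs closed under connected subgraphs and homeomorphism, the problem is \#P-hard, even with unit lengths and probabilities in $\{0,\frac12,1\}$. In particular, it is hard on trees with one added edge, and on three paths joining two vertices. On planar graphs it is NP-hard even for one center and a fixed risk level.
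\end{abstract}

\section{Introduction}
When facilities can be placed after demand has been observed, the quality of service is the optimal value of a random optimization problem. A planner who has to promise a service radius in advance needs a quantile of this value, its \emph{value-at-risk}. Sampling gives a radius whose failure probability is close to a prescribed level. Meeting the level exactly is a counting problem, and it can be difficult even if every single scenario is easy to optimize.

Agrawal, Saberi and Ye \cite{ASY} showed that for the $k$-center problem on a tree, the counting can be done by dynamic programming. Algorithms of this kind usually carry over to graphs of small treewidth. We ask whether that happens here: \emph{which cycles can a network contain before its exact value-at-risk becomes intractable?} It turns out that a ring is tractable, for an algebraic reason, and that a ring with pendant edges is not.

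We first define the problem and the classes of networks, and then describe the results and the earlier work.

\paragraph{Adaptive stochastic $k$-center:}
The input is a connected simple graph $G=(V,E)$ on $n$ vertices with positive rational edge lengths, rational probabilities $p_v$, an integer $1\le k\le n$, and a rational risk level $0<\rho\le1$. Numbers are written in binary, and $d$ is the shortest path metric. Each vertex $v$ belongs to the random set $\tilde V$ independently with probability $p_v$; such vertices are called \emph{present}. Centers may be opened at any vertices of $V$ after $\tilde V$ is known. The \emph{failure probability} is
\[
F(k,r)=P\big(\text{no $k$ centers cover $\tilde V$ within distance $r$}\big).
\]
The problem is to compute $\VaR_k=\min\{r\ge0: F(k,r)\le\rho\}$.

On any given graph and probabilities, computing $\VaR_k$ and computing $F$ are polynomially equivalent. In one direction, $\VaR_k$ is one of the distances $d(u,v)$. In the other, $F(k,r)\le\rho$ if and only if $\VaR_k\le r$. The denominator of $F(k,r)$ divides the product of the denominators of the $p_v$, so binary search over $\rho$ recovers $F(k,r)$. Hardness is meant under polynomial-time Turing reductions.

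\paragraph{Network topologies:}
A \emph{branch vertex} is a vertex of degree at least three. A \emph{theta graph} consists of three internally disjoint paths joining two vertices. A \emph{cactus} is a connected graph with no theta subgraph; equivalently, each of its blocks is an edge or a cycle. We call a family of connected graphs \emph{topological} if it is closed under taking connected subgraphs and under homeomorphism, that is, subdividing edges and undoing subdivisions. Such a family restricts the shape of a network, but not the number of sites along its links.

\subsection{Summary of our results}
Our main result is the following dichotomy.
\begin{quote}\emph{
Let $\mathcal G$ be a topological family. If there is a constant $t$ such that every member of $\mathcal G$ is a cactus with at most $t$ branch vertices on each cycle, then adaptive stochastic $k$-center on $\mathcal G$ is solvable in polynomial time. Otherwise it is \#P-hard, even with unit edge lengths and all $p_v\in\{0,\frac12,1\}$.}
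\end{quote}
On a cycle, we express $F(k,r)$ as a sum of coefficients of one determinant. On cacti with at most $t\ge1$ branch vertices per cycle, our algorithm is deterministic and takes time $n^{O(t)}$ times a polynomial in the input length. The exponent has the right order: under the Exponential Time Hypothesis (ETH), no algorithm takes time $g(t)n^{o(t)}$ for a computable function $g$, even with a single cycle, unit lengths and $p_v\in\{0,\frac12,1\}$. The two hard families behind the dichotomy are the theta graphs and the cycles with pendant edges. Both have maximum degree three and treewidth two, and the latter are outerplanar.

We also show that \emph{for every fixed rational $\rho\in(0,1)$, computing $\VaR_1$ is NP-hard on planar graphs with unit lengths and rational probabilities.}

It is stated in \cite{ASY}, with the details omitted, that the adaptive tree algorithm extends in the same way as the non-adaptive one. That extension consists of an exact algorithm for $c$-outerplanar graphs and a planar approximation scheme that loses only a factor $1+\epsilon$ in the number of centers. Unless P${}={}$NP, our results exclude both for the adaptive problem. They do not affect the tree algorithm or the non-adaptive results of \cite{ASY}. They also do not exclude schemes that relax the radius or the risk level, or that are always allowed an additional center.

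\subsection{Related Work}
Closest to our work is the tree algorithm of \cite{ASY}. We take from it the idea of grouping the scenarios of a subgraph by a small profile. Swamy \cite{Swamy} treats risk-averse covering problems under black-box distributions, with a small violation of the probability threshold. Huang and Li \cite{HL2} study stochastic $k$-center with non-adaptive centers and an expected cost objective. Hardness results for tail probabilities of the closest pair and the diameter of stochastic points appear in \cite{KCS,HL1}; they concern Euclidean or general metrics. Deterministic $k$-center is polynomial on all cacti \cite{FJ}, so our hardness result for cacti is due entirely to the probabilistic constraint.

Greedy maps and rounding properties for covering problems on a circle are classical \cite{BOR,HT}, and statement (\ref{orbit}) below is a form of them. For uniformly random points on a circle, Adamaszek, Adams and Motta \cite{AAM} study the asymptotic behavior of the periodic orbits of such maps. Mazur et al.\ \cite{MSWY} study the distribution of the piercing number of random arcs of equal length. The use of a determinant to sum over maps weighted by their cycles goes back to the matrix-tree theorem and its extensions by Forman \cite{Forman} and Kenyon \cite{Kenyon}. Our contribution here is to encode the covering problem by a map with independent arrows, from whose determinant the failure probability can be read off.

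Our reductions use Warren's determinant formula for coalescing particles \cite{Warren}; see \'Sniady \cite{Sniady} for a general version. We include a short proof of the case we need. Encoding matchings by principal minors follows the hardness proof for products of determinantal point processes \cite{Gillenwater}, a subject developed further in \cite{OM}. Interpolation as a tool in counting reductions is due to Valiant \cite{Valiant}. The new step is to show that, after interpolation, covering a ring can simulate an arbitrary matrix with small half-integer entries.

\section{Adaptive stochastic $k$-center problem on cycles and cacti}\label{sec:alg}
In this section, we compute $F(k,r)$ for a given radius $r$. We first treat a single cycle, and then use that algorithm inside a dynamic program for cacti.

\subsection{Exact algorithm for cycle metrics}\label{sec:cycle}
On a path, the greedy algorithm finds an optimal cover. On a cycle, the right starting point depends on the scenario, and the events that different starting points succeed overlap. The key observation is that any periodic orbit of the greedy algorithm tells whether the scenario fails. A determinant then counts each failed scenario exactly once, however many orbits it has.

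We solve a slightly more general problem, which is needed for cacti. A \emph{demand} $(v,a)$, where $0\le a\le r$, is \emph{met} by a center within distance $a$ of $v$. Each vertex $v$ of the cycle carries the random demand $(v,r)$ with probability $p_v$. In addition, a list of \emph{sure} demands is given, and these are always present. Let $\tau$ be the least number of centers that meet all present demands. We compute $P(\tau>k)$ for $0\le k\le n$.

\paragraph{Intervals:}
Let $\Lambda$ be the length of the cycle. Unroll the cycle onto the real line, so that every vertex has copies at spacing $\Lambda$. Represent $(v,a)$ by the closed intervals of half-length $\min(a,\Lambda/2)$ around the copies of $v$. The demand is met exactly when each of these intervals contains a copy of a center.

As long as an interval of some demand contains an interval of a different, sure demand, discard the former demand. This does not change $\tau$. The intervals of random demands have the largest possible length and distinct midpoints, so in the end no interval contains another.

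Let $m\ge1$ demands remain. Number their intervals $I_i=[\ell_i,u_i]$, $i\in\mathbb Z$, so that both endpoints increase with $i$ and $I_{i+m}=I_i+\Lambda$. Call $i$ present if its demand is present, and let $q_i$ be the probability of this. Let $c_i$ be the rightmost copy of a vertex in $I_i$, and put
\[
J(i)=\min\{j:\ell_j>c_i\}.
\]
The function $J$ is deterministic and nondecreasing, with $J(i+m)=J(i)+m$ and $i<J(i)\le i+2m$. The point $c_i$ lies in $I_j$ for all $i\le j<J(i)$.

\paragraph{Periodic orbits:}
Fix a scenario in which some demand is present. For a present index $i$, let $f(i)$ be the least present index that is at least $J(i)$. Then $f$ is nondecreasing and $f(i+m)=f(i)+m$. We claim that for a present index $i$ and positive integers $a,b$,
\begin{equation}\label{orbit}
\text{if } f^a(i)=i+bm,\quad\text{then}\quad \tau\le k\iff a\le kb .
\end{equation}

Suppose $k$ centers suffice. Choose a copy of a center in each of $I_i,I_{f(i)},\dots,I_{f^{a-1}(i)}$. Every vertex copy in $I_j$ is at most $c_j<\ell_{f(j)}$. Hence the $a$ chosen points are distinct and lie in $[\ell_i,\ell_i+b\Lambda)$. This range holds exactly $b$ copies of each center, so $a\le kb$.

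Conversely, suppose $a\le kb$. If $f^k(j)<j+m$ for every present $j$, then $f^{kb}(i)<i+bm=f^a(i)$, which is impossible. So $f^k(j)\ge j+m$ for some present $j$. The $k$ points $c_j,c_{f(j)},\dots,c_{f^{k-1}(j)}$ hit all present intervals with index in $[j,f^k(j))$, and therefore meet all present demands. This proves (\ref{orbit}).

\paragraph{Computation of the failure probability:}
Define an $m\times m$ matrix $A(z)$, with indices taken modulo $m$. Row $i$ has
\[
(1-q_i)\,z^{-k}\ \text{ in column } i+1,\qquad q_i\,z^{\,m-k(J(i)-i)}\ \text{ in column } J(i),
\]
and zeros elsewhere. The two terms are added if the columns coincide. Writing $[z^e]$ for the coefficient of $z^e$, we show that
\begin{equation}\label{detformula}
P(\tau>k)\;=\;-\sum_{e>0}\,[z^e]\det\big(\Id-A(z)\big).
\end{equation}

In a scenario $S$, draw one arrow out of each index $i$ modulo $m$. If $i$ is absent, the arrow goes to $i+1$ and has weight $z^{-k}$. If $i$ is present, it goes to $J(i)$ and has weight $z^{m-k(J(i)-i)}$. Let $A_S(z)$ be the matrix of these weights. Its rows are independent and its expectation is $A(z)$. Since the determinant is linear in each row,
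\[
\det(\Id-A(z))=E\big[\det(\Id-A_S(z))\big].
\]
Each index has one outgoing arrow, so the directed cycles are disjoint, and only unions of them contribute to the expansion of $\det(\Id-A_S(z))$. A directed cycle that visits $a$ present indices and advances by $bm$ in total has weight $z^{m(a-kb)}$. Therefore
\begin{equation}\label{product}
\det(\Id-A_S(z))=\prod_{\text{directed cycles}}\big(1-z^{m(a-kb)}\big),
\end{equation}
and the product has at least one factor.

If nothing is present, then $\tau=0$, and the only directed cycle has exponent $-km\le0$. Otherwise every directed cycle contains a present index. Following the arrows from a present index $i$, the next present index reached is $f(i)$. Thus (\ref{orbit}) applies to every directed cycle.

Consequently, if $\tau\le k$, all exponents in (\ref{product}) are nonpositive and the product contains no positive power of $z$. If $\tau>k$, all exponents are positive. The product then has constant term $1$ and vanishes at $z=1$, so the coefficients of its positive powers sum to $-1$. Taking expectations gives (\ref{detformula}).

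\paragraph{Running time complexity:}
The exponents in $A(z)$ lie between $-2km$ and $m$. So $z^{2km^2}\det(\Id-A(z))$ is a polynomial of degree at most $(2k+1)m^2$. We find it in polynomial time by evaluating rational determinants at $z=1,2,\dots$ and interpolating.

\subsection{Extension to cactus metrics}
The idea is to replace each part of the graph that hangs from a cut vertex by a number of centers and a single token at that vertex. A cycle with $t$ branch vertices then becomes a mixture of $n^{O(t)}$ instances of the problem just solved.

A \emph{token} is a demand, a \emph{supply} $(w,e)$ with $0\le e\le r$, or the empty token, which has no effect. The supply $(w,e)$ stands for a free center at distance $e$ from $w$: it meets the demand $(v,a)$ if $d(v,w)+e\le a$. For a collection $\mathcal T$ of tokens on a graph $H$, let $\opt(H,\mathcal T)$ be the least number of centers in $H$ that meet all demands not met by supplies. We identify a set $S$ of vertices with its demands $(v,r)$, $v\in S$.

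\paragraph{Profiles:}
Let $H$ be a connected graph with root $o$, and let $S\subseteq V(H)$. Let $D$ be the set of numbers in $[0,r]$ of the form $d(o,v)$ or $r-d(o,v)$ with $v\in V(H)$. Define \emph{tests} $\sigma_0,\dots,\sigma_s$, where $s=2|D|$, by listing
\begin{itemize}
\item the supplies $(o,e)$ for $e\in D$ in increasing order,
\item then the empty token,
\item then the demands $(o,a)$ for $a\in D$ in decreasing order.
\end{itemize}
Put $h_i=\opt(H,S+\sigma_i)$. Then $h_0\le\dots\le h_s$. Moreover $h_s=h_0+1$, because the first test gives a center at $o$ for free and the last test forces us to pay for it. So there is exactly one pair $(j,i)$ with $h_i=j$ and $h_{i+1}=j+1$. We call it the \emph{profile} of $S$. For random $S$,
\begin{equation}\label{profile}
P\big(\text{the profile is }(j,i)\big)=P(h_{i+1}>j)-P(h_i>j).
\end{equation}

\paragraph{Replacing a subgraph by a token:}
Let $\sigma^*$ be the token obtained from $\sigma$ by turning a supply $(o,e)$ into the demand $(o,e)$ and vice versa; the empty token stays empty. Let $H'$ be a connected graph that shares only $o$ with $H$, and let $\mathcal T$ be any tokens on $H'$. We claim that if $S$ has profile $(j,i)$, then
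\begin{equation}\label{replace}
\opt(H\cup H',\,S+\mathcal T)=j+\opt(H',\,\mathcal T+\sigma_i^*).
\end{equation}

For ``$\le$'', combine an optimal solution on $H'$ with $j$ centers that solve $(H,S+\sigma_i)$. If one side uses a supply at $o$, the other side meets the corresponding demand, and so provides what that supply stands for.

For ``$\ge$'', let $C$ solve the instance on the left. Put $C'=C\cap V(H')$ and $C_H=C\setminus C'$. Let $y=d(o,C_H)$. Let $x$ be the minimum of $d(o,C')$ and of $d(o,w)+e$ over the supplies $(w,e)\in\mathcal T$. Empty minima are infinite. The set $C_H$ solves $(H,S+\sigma_0)$, so $|C_H|\ge j$. If $|C_H|>j$, then $C'\cup\{o\}$ solves the instance on the right and has size at most $|C|-j$. If $|C_H|=j$, then every test solved by $C_H$ has index at most $i$, and we show that $C'$ solves the instance on the right.
\begin{itemize}
\item Suppose $C_H$ does not cover $S$. Let $v$ be the uncovered vertex of $S$ farthest from $o$, and let $e=r-d(o,v)$. Then $x\le e<y$. Since $x<y$, no demand of $\mathcal T$ needs $C_H$. Also $C_H$ solves the test with supply $(o,e)$. So if $\sigma_i^*$ is a demand, its radius is at least $e\ge x$, and it is met.
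\item Suppose $C_H$ covers $S$. It solves the empty test, so $\sigma_i^*$ is not a demand. If $y>r$, then $C_H$ meets no demand of $\mathcal T$. If $y\le r$, then $C_H$ solves the test with demand $(o,y)$. In that case $\sigma_i^*$ is a supply $(o,e)$ with $e\le y$, and it meets every demand of $\mathcal T$ that $C_H$ meets.
\end{itemize}
This proves (\ref{replace}).

\paragraph{Dynamic programming algorithm:}
Root the cactus at any vertex. For a block $B$ with top vertex $o$, let the piece $H_B$ consist of $B$ and everything below its other vertices. It has root $o$ and random set $\tilde V\cap V(H_B)\setminus\{o\}$. For a vertex $v$ with child blocks $B_1,B_2,\dots$, let $H_{v,l}=\{v\}\cup H_{B_1}\cup\dots\cup H_{B_l}$. It has root $v$ and random set $\tilde V\cap V(H_{v,l})$. Write $H_v$ for the last of these pieces.

We compute the distribution of the profile of every piece, from the bottom up. By (\ref{profile}), it is enough to compute the distribution of each $h_i$. For the single vertex $H_{v,0}$ this is immediate. For a larger piece, we condition on the profiles of the subpieces listed below, which are independent, and replace them one at a time using (\ref{replace}).
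\begin{itemize}
\item For $H_{v,l}$, replace $H_{v,l-1}$ and $H_{B_l}$. A deterministic instance on one vertex remains.
\item For $H_B$ with $B$ an edge $ov$, replace $H_v$. A deterministic instance on one edge remains.
\item For $H_B$ with $B$ a cycle, replace $H_v$ for each branch vertex $v\ne o$ of $B$. What remains is a cycle with at most $t+1$ fixed tokens, and independent demands $(v,r)$ at its non-branch vertices other than $o$. Delete the demands met by supplies and apply (\ref{detformula}).
\end{itemize}
In each case, $h_i$ is the optimum of the remaining instance plus the numbers $j$ of the replaced profiles. Finally, $F(k,r)=P(h_i>k)$ for the empty test on the whole cactus.

\paragraph{Running time complexity:}
There are $O(n)$ pieces, each with $O(n)$ tests and $O(n^2)$ profiles. Each step conditions on at most $\max(2,t)$ profiles. The denominators of all probabilities divide the product of the input denominators. The total time is therefore $n^{O(t)}$ times a polynomial in the input length.

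\section{Adaptive stochastic $k$-center problem on other topologies}\label{sec:hard}
In this section, we prove the hardness half of the dichotomy. We build a ring on which the unsuccessful starting points of the greedy algorithm are described by the principal minors of a matrix. Pendant paths, or a second ring, then make the failure probability a sum of selected minors. All edges have unit length. We write $[m]=\{1,\dots,m\}$, and $K_I$ for the principal submatrix of $K$ on the index set $I$. The empty determinant is $1$.

\subsection{Encoding a matrix in a ring}
Fix $m\ge2$, and put
\[
\Delta=2m+1,\qquad M=\Delta+m+1,\qquad r=M,\qquad L=2r+1 .
\]

\paragraph{Programs:}
A \emph{program} is a sequence of instructions $(a_i,\pi_i)$, $i=1,\dots,T$, with $a_i\in[M-1]$ and rational weights $\pi_i$. It acts on \emph{registers} $Q_y\in\mathbb Q^m$, $y\in\mathbb Z$. Initially $Q_y(x)=\mathbf 1[x\le y]$. The instruction $(a,\pi)$ performs
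\begin{equation}\label{instr}
Q_a\leftarrow \pi Q_a+(1-\pi)Q_{a-1}.
\end{equation}
The \emph{kernel} of the program is the $m\times m$ matrix formed from the final registers by
\[
K(x,x')=Q_{\Delta+x'}(x)-\mathbf 1[x<x'].
\]

A program is \emph{proper} if all its weights lie in $[0,1]$. For a proper program, let $f_1,\dots,f_T$ be independent random maps of $\mathbb Z$. The map $f_i$ is the identity with probability $\pi_i$. Otherwise it sends $a_i$ to $a_i+1$ and fixes everything else. The composition $f=f_T\circ\dots\circ f_1$ is nondecreasing, and (\ref{instr}) gives $Q_y(x)=P(f(x)\le y)$. Put
\[
Z=\{x\in[m]: f(x)\le\Delta+x\}.
\]

\paragraph{The distribution of $Z$:}
For every proper program and every $I\subseteq[m]$,
\begin{equation}\label{dpp}
P(I\subseteq Z)=\det K_I .
\end{equation}
This is a case of Warren's formula: for $x_1<\dots<x_s$ in $[m]$ and integers $y_1\le\dots\le y_s$,
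\[
P\big(f(x_i)\le y_i\text{ for all }i\big)=\det\big(Q_{y_j}(x_i)-\mathbf 1[i<j]\big)_{i,j=1}^s .
\]

We prove the formula by induction on $T$. If $y_j=y_{j+1}$, the index $j$ can be dropped from both sides. On the left, its condition is implied by the next one. On the right, column $j$ minus column $j+1$ is the $j$th unit vector. So for each $T$ it is enough to treat distinct $y_j$.

Let $T=0$. If $x_i\le y_i$ for all $i$, the matrix is lower triangular with unit diagonal. Otherwise, column $j$ is zero for the least $j$ with $x_j>y_j$. Both cases agree with the left side.

Let $T>0$. If no $y_j$ equals $a_T$, the last instruction changes neither side. If $y_j=a_T$, each side becomes $\pi_T$ times its previous value, plus $1-\pi_T$ times its previous value with $y_j$ lowered by one. The lowered sequence is still nondecreasing, so the induction hypothesis applies.

\paragraph{Realizing a given kernel:}
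\emph{Every $m\times m$ matrix with entries in $\frac12\mathbb Z\cap[-2,2]$ is the kernel of a program with weights in $\{0,\frac12,-1,2\}$, which can be constructed in time polynomial in $m$.}

Let $w_0,\dots,w_m$ be the initial contents of registers $0,\dots,m$. Then $w_0=0$, and $w_i-w_{i-1}$ is the $i$th unit vector. The instruction $(a,0)$ copies register $a-1$ to register $a$. For $i=m,m-1,\dots,1$, copy $w_i$ step by step from register $i$ to register $2i$. Now register $2i$ holds $w_i$ for $0\le i\le m$, and the odd registers are free.

A vector $u$ can be copied across a stored vector $v$ without destroying it. On registers $a-1,a,a+1$, use
\[
(u,v,*)\xrightarrow{(a+1,\,0)}(u,v,v)\xrightarrow{(a,\,1/2)}\Big(u,\frac{u+v}2,v\Big)
\xrightarrow{(a+1,\,-1)}\Big(u,\frac{u+v}2,u\Big)\xrightarrow{(a,\,2)}(u,v,u).
\]
Thus $O(m)$ instructions \emph{load} any $w_i$ into register $\Delta=2m+1$. They leave the even registers and all registers beyond $\Delta$ as they were.

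Use register $\Delta+1$ as an accumulator. Loading $w_0$ and applying $(\Delta+1,0)$ clears it. Loading $w_0$ and applying $(\Delta+1,\frac12)$ halves it. Loading $u$, applying $(\Delta+1,\frac12)$, loading $u'$ and applying $(\Delta+1,2)$ adds $u-u'$ to it. In particular, we can add or subtract any unit vector.

The vector required in register $\Delta+x'$ is half of an integer vector with entries of absolute value at most $6$. For $x'=m,m-1,\dots,1$, build this vector in the accumulator and copy it step by step to register $\Delta+x'$. The whole program has $O(m^3)$ instructions.

\paragraph{Removing the weights $-1$ and $2$:}
\emph{Let $\Phi$ be a polynomial of degree at most $2m$ in the entries of one or two $m\times m$ matrices. Given an oracle that evaluates $\Phi$ at the kernels of programs with weights in $\{0,\frac12,1\}$, we can evaluate $\Phi$ at any matrices with entries in $\frac12\mathbb Z\cap[-2,2]$, in time polynomial in $m$ and the length of the oracle's answers.}

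Realize the matrices by programs as above, of length at most $T$. Replace the weights $-1$ and $2$ by variables $\xi$ and $\eta$. The value of $\Phi$ becomes a polynomial in $\xi,\eta$ of degree at most $2mT$. By (\ref{instr}), $s$ consecutive copies of $(a,\frac12)$ act as $(a,2^{-s})$. So the oracle evaluates this polynomial at all points $(2^{-s},2^{-s'})$ with $1\le s,s'\le 2mT+1$, using programs of polynomial length. We interpolate and substitute $(\xi,\eta)=(-1,2)$.

\paragraph{The ring of a program:}
Take a proper program. An instruction of weight $1$ does nothing, so we may assume that $T\ge3$ and $\pi_1=1$. The \emph{ring} of the program is the cycle on the integers modulo
\[
\Lambda=TL+\Delta+1 .
\]
For $i\in[T]$ and $0\le a<L$, call vertex $(i-1)L+a$ \emph{offset $a$ of layer $i$}. Offset $a_i$ of layer $i$ has probability $\pi_i$, and we let it be present exactly when $f_i$ is the identity. All other vertices have probability $1$.

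A ball of radius $r$ consists of $L$ consecutive vertices. The balls containing vertex $-1$ are $[x-L,x-1]$ for $0\le x<L$, with centers $s_x=x-1-r$. We claim that for these $x$,
\begin{equation}\label{ring}
\text{$s_x$ and $T-1$ further centers can cover the present vertices}\iff x\in[m]\setminus Z .
\end{equation}

The center $s_x$ leaves the stretch $[x,(T-1)L+\Delta+x]$. Any other ball meets this stretch in a single run of at most $L$ vertices, so covering it greedily from the left is optimal. Suppose the first position not yet passed is offset $y$ of layer $i$. The next ball then starts at offset $f_i(y)$ of that layer, and ends just before offset $f_i(y)$ of layer $i+1$. After $T-1$ balls, the next present position is $(T-1)L+f(x)$. Hence the cover exists exactly when $f(x)>\Delta+x$. This fails for $x=0$, since $f(0)=0$. It also fails for $x>m$, since then $f(x)\le\max(x,M)\le\Delta+x$. This proves (\ref{ring}).

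\subsection{Hardness for a cycle with pendant paths}\label{sec:sun}
Attach pendant paths of length $\ell$ to the ring at vertices $b_1,\dots,b_t$, chosen so that the windows $[b_j-\ell,b_j+\ell]$ are disjoint subsets of $[m]$. The vertices of these paths are present independently, with probabilities specified below. Let $h_j$ be the depth of the deepest present vertex on path $j$, with $h_j=0$ if only its base is present. Define the random set
\[
U=[m]\setminus\bigcup_{j=1}^t\,(b_j-h_j,\;b_j+h_j].
\]
It is independent of $Z$.

\paragraph{Computation of the failure probability:}
We show that $T$ centers suffice if and only if $U\not\subseteq Z$. Since $\ell\le r$, a center on a pendant path can be moved to its base. A center on the ring covers the present vertices of path $j$ exactly when its ball contains $W_j=[b_j-h_j,b_j+h_j]$.

Let $x\in U\setminus Z$. Since $\pi_1=1$, the cover in (\ref{ring}) uses the balls $[x-L,x-1]$ and $[x,x+L-1]$. Since $x\in U$, each $W_j$ lies in one of them. So these $T$ centers cover the pendant paths too.

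Conversely, take a cover by at most $T$ centers on the ring. It contains some $s_x$, and $x\in[m]\setminus Z$ by (\ref{ring}). If $x\in U$, we are done. Otherwise $x'<x\le b_j+h_j$ for some $j$, where $x'=b_j-h_j\in U$. The ball of $s_x$ does not contain $W_j$, so the ball of another center does. Replacing $s_x$ by $s_{x'}$ therefore keeps the ring covered, and $x'\notin Z$ by (\ref{ring}).

Together with (\ref{dpp}), this gives
\begin{equation}\label{sun}
F(T,r)=E\,[\det K_U].
\end{equation}
The right side is a polynomial of degree at most $m$ in $K$, and its coefficients do not depend on the program. By the interpolation step, an oracle for $F$ lets us evaluate it at any matrix with entries in $\frac12\mathbb Z\cap[-2,2]$. We make two choices of the matrix.

\paragraph{Counting matchings:}
Counting the matchings of all sizes in a simple graph is \#P-hard \cite{Valiant}. Let $\Gamma$ be a graph with edges numbered $1,\dots,t$. Take $m=3t$, $\ell=1$ and $b_j=3j-1$, and give each pendant vertex probability $\frac12$. Then $U$ always contains $3j-2$. It contains both or neither of $3j-1$ and $3j$, each with probability $\frac12$, independently for different $j$.

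Let $3j-1$ and $3j$ stand for the two endpoints of edge $j$. Put $K(x,x')=1$ if $x=x'$ or if $x,x'$ stand for the same vertex of $\Gamma$. Put $K(x,x')=0$ otherwise. If the edges whose indices lie in $U$ form a matching, then $K_U$ is the identity matrix. Otherwise it has two equal rows. Hence
\begin{equation}\label{match}
E\,[\det K_U]=2^{-t}\cdot(\text{number of matchings of }\Gamma).
\end{equation}
Thus \emph{the problem is \#P-hard on cycles with at most one pendant edge at each vertex, with unit lengths and $p_v\in\{0,\frac12,1\}$.}

\paragraph{Dependence on the number of branch vertices:}
Under ETH, no algorithm decides whether a graph $\Gamma$ on $[N]$ has a clique of size $t$ in time $g(t)N^{o(t)}$, for any computable $g$ \cite{CHKX}. Given $\Gamma$ and $2\le t\le N$, take $\ell=(t-1)N$ and $m=t(2\ell+1)$, and let the $t$ windows partition $[m]$.

Label the indices $b_j+1,\dots,b_j+\ell$ by the triples $(j,j',u)$ with $j'\in[t]\setminus\{j\}$ and $u\in[N]$, in order of decreasing $u$. On each pendant path, give probability $\frac12$ to the vertices at depths $(t-1),2(t-1),\dots,(N-1)(t-1)$, and probability $0$ to the other vertices of positive depth. Then $h_j=(t-1)(N-u_j)$, where $(u_1,\dots,u_t)$ takes every value in $[N]^t$ with positive probability. The index $(j,j',u)$ belongs to $U$ exactly when $u\le u_j$.

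Let $\chi(u,v)=1$ if $u,v\in[N]$ are equal or nonadjacent. Let $\chi(u,v)=0$ otherwise, including when $u=0$ or $v=0$. Put
\[
B(u,v)=\chi(u,v)-\chi(u-1,v)-\chi(u,v-1)+\chi(u-1,v-1)\in[-2,2].
\]
Let $K$ have unit diagonal, and for $j<j'$ and $u,v\in[N]$ let
\[
K\big((j,j',u),(j',j,v)\big)=B(u,v),\qquad K\big((j',j,v),(j,j',u)\big)=1 .
\]
All other entries are zero. Then $K_U$ consists of an identity block and one block for each pair $j<j'$. With $B'$ the leading $u_j\times u_{j'}$ submatrix of $B$, and $\mathbf 1$ an all-ones vector of the appropriate size, that block has determinant
\[
\det\begin{pmatrix}\Id&B'\\ \mathbf 1\mathbf 1^{\top}&\Id\end{pmatrix}
=1-\mathbf 1^{\top}B'\mathbf 1=1-\chi(u_j,u_{j'}).
\]
So $E[\det K_U]$ is the probability that $u_1,\dots,u_t$ form a clique of size $t$. It is positive exactly when $\Gamma$ has such a clique. The reduction makes $N^{O(1)}$ queries, each on a graph with $N^{O(1)}$ vertices, one cycle and $t$ branch vertices. This proves the lower bound under ETH.

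\subsection{Hardness for theta graphs}\label{sec:theta}
Take two proper programs, padded to the same length $T$, with kernels $K,K'$ and independent sets $Z,Z'$. Glue their rings along the path $\Sigma=\{s_1,\dots,s_m\}=[-r,\,m-1-r]$. These vertices are the last $m$ offsets of layer $T$, so they have probability $1$ in both rings. The result is a theta graph. Since $\Sigma$ is the shortest of its three paths, distances within each ring are unchanged.

\paragraph{Structure of a cover:}
We show that $2T-1$ centers suffice if and only if $Z\cup Z'\ne[m]$. If $x\in[m]$ lies in neither set, then (\ref{ring}) gives covers of the two rings that share the center $s_x$.

For the converse, let $\alpha_i$ and $\omega_i$ be offsets $0$ and $M$ of layer $i$ in the first ring. Define $\alpha_i',\omega_i'$ likewise in the second ring. These \emph{marks} are always present. We have $\alpha_1=0$ and $\omega_T\equiv m-L \pmod\Lambda$. So the four \emph{near} marks $\alpha_1,\alpha_1',\omega_T,\omega_T'$ are at distance $r+1-m$ from $\Sigma$. Every other mark is at distance at least $r+1-m+M\ge r+m$ from $\Sigma$.

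Two $\alpha$-marks on the same ring are at distance at least $L>2r$. A path between marks on different rings meets $\Sigma$. Hence any two $\alpha$-marks, other than the pair $\alpha_1,\alpha_1'$, are more than $2r$ apart.

Now take a cover by at most $2T-1$ centers. Each of the $2T-2$ $\alpha$-marks that are not near needs a center of its own. That center lies on the ring of its mark, at distance at least $m$ from $\Sigma$. The one remaining center $c$ must cover both $\alpha_1$ and $\alpha_1'$. It reaches at least one of them through $\Sigma$, so $d(c,\Sigma)\le m-1$.

The same argument applies to the $\omega$-marks. Since $c$ is the only center at distance less than $m$ from $\Sigma$, it also covers $\omega_T$ and $\omega_T'$. On either ring, the vertices within distance $r$ of both $0$ and $m-L$ are exactly those of $\Sigma$. Therefore $c=s_x$ for some $x\in[m]$.

Any other center can reach the opposite ring only through an end of $\Sigma$, and $c$ is closer to both ends. Hence each ring is covered by $s_x$ and its own $T-1$ centers. By (\ref{ring}), $x\notin Z\cup Z'$.

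\paragraph{Computation of the failure probability:}
Condition on $Z'=W$, and use (\ref{dpp}) and inclusion-exclusion. This gives
\begin{equation}\label{theta}
F(2T-1,r)=\sum_{W\subseteq[m]}\Big(\sum_{I\supseteq W}(-1)^{|I\setminus W|}\det K'_I\Big)\det K_{[m]\setminus W}.
\end{equation}
The right side is a polynomial of degree at most $2m$ in $K,K'$, so the interpolation step applies.

Take $m=3t$, and let $K$ and $U$ be as in the reduction from matchings. Let $K'$ be block diagonal with $t$ blocks
\[
\begin{pmatrix}0&0&0\\0&1/2&1/2\\0&-1/2&1/2\end{pmatrix}.
\]
A nonempty principal minor of this block is $0$ if it uses the first index, and $\frac12$ otherwise. Thus $\det K'_I=P(I\subseteq[m]\setminus U)$ for every $I$. The inner sum in (\ref{theta}) is then $P([m]\setminus U=W)$, and the whole polynomial has the value $E[\det K_U]$. By (\ref{match}), \emph{the problem is \#P-hard on theta graphs, with unit lengths and $p_v\in\{0,\frac12,1\}$.}

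\subsection{Extension to all topological families}
Let $\mathcal G$ be a topological family. If some member is not a cactus, then $\mathcal G$ contains a theta graph, and hence all theta graphs. Section~\ref{sec:theta} gives hardness.

Suppose all members are cacti, but the number of branch vertices on a cycle is unbounded. For any $t$, take a cycle with at least $t$ branch vertices, and choose an edge outside the cycle at each of $t$ of them. The other ends of these edges are distinct and lie off the cycle, since otherwise there would be a theta subgraph. So $\mathcal G$ contains every cycle with $t$ pendant edges at distinct vertices, and Section~\ref{sec:sun} gives hardness.

In the remaining case, the algorithm of Section~\ref{sec:alg} runs in polynomial time. This proves the dichotomy.

\section{Adaptive stochastic $1$-center problem on planar graphs}
The reductions above use many centers, so they leave room for a scheme that increases $k$ by a factor $1+\epsilon$ and relaxes nothing else. Such a scheme returns a radius $\hat r\le\VaR_k$ with $F(\lfloor(1+\epsilon)k\rfloor,\hat r)\le\rho$. For $k=1$ and $\epsilon<1$, it must return $\VaR_1$. We show that on planar graphs with unit lengths this is NP-hard, for every fixed rational $\rho\in(0,1)$. The idea is to use a planar graph in which the complement of a large ball is a small ball.

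We reduce from dominating set in grid graphs, which is NP-complete \cite{CCJ}. The input is a nonempty set $X\subseteq[N]^2$, with $N$ polynomial in $|X|$, and an integer $1\le\kappa\le|X|$. The question is whether there are at most $\kappa$ points of $X$ such that every point of $X$ is within $\ell_1$-distance one of some chosen point.

\paragraph{The graph:}
Cut the unit sphere by the $D=2N+2$ planes $x=(i+\frac12)z$ and $y=(i+\frac12)z$, $0\le i\le N$. Take the $O(N^2)$ regions as vertices, and join two regions if they share a boundary arc. This graph is planar.

The distance between two regions is the number of planes that separate them. Indeed, each edge crosses one plane, and the short great-circle arc between generic points of the two regions crosses exactly the separating planes, one at a time. Writing $-u$ for the region antipodal to $u$, we get
\[
d(-u,v)=D-d(u,v).
\]
Identify $(i,j)\in X$ with the region containing the direction $(i,j,1)$. On $X$, the graph distance is then the $\ell_1$-distance.

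Fix an integer $\lambda\ge1$ with $2^{-\lambda}\le\rho$. Give probability $1$ to the regions outside $X$, and probability $0$ to those in $X$. Attach to each region in $X$ a leaf of probability $p=2^{-|X|-\lambda}$. Let $r=D-1$.

\paragraph{Computation of the failure probability:}
A center at a leaf can be moved to its base. A center at the region $-u$ misses exactly the region $u$ and the leaves whose bases are within distance one of $u$. So it covers $\tilde V$ if and only if $u\in X$ and none of those leaves is present. Hence a scenario fails exactly when the bases of its present leaves dominate $X$.

Put $\theta=2^{-\lambda}p^\kappa\le\rho$. If $X$ has a dominating set of size at most $\kappa$, then $F(1,r)\ge p^\kappa>\theta$. Otherwise, a union bound gives $F(1,r)\le2^{|X|}p^{\kappa+1}=\theta$.

It remains to move the threshold from $\theta$ to $\rho$. Attach a path of length $2r+1$ to a region outside $X$. Give its far end probability $q=(\rho-\theta)/(1-\theta)$, and its inner vertices probability $0$. If the far end is present, the scenario fails. If it is absent, the path has no effect. The new failure probability is $q+(1-q)F(1,r)$, which is at most $\rho$ exactly when $F(1,r)\le\theta$. So in the final graph, $\VaR_1>r$ if and only if $X$ has a dominating set of size at most $\kappa$.

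\end{document}
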